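# Calibration of hierarchical Bayesian inference for the Cauchy problem: the effect of sensors touching the inaccessible boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the error bars of hierarchical Bayesian inference for the Cauchy problem are as large as the actual error. We consider the Laplace equation in the $d$-dimensional unit cube, in the continuum limit and with white noise of known level tending to zero. The prior is Gaussian of Sobolev order $s>(d-1)/2$, its scale has a fixed Gamma hyper-prior, and the exact solution has finite prior norm. The answer depends on the position of the sensors. If they stay away from the inaccessible face, the $L^2$ error is asymptotically no larger than the posterior radius, for every such solution. If they include a patch touching that face, half an additional derivative is needed in two dimensions. In three or more dimensions, the ratio of error to radius is then unbounded for every solution that is not real analytic. These results hold for the variational approximation of Jin and Zou and for the exact posterior. The cause is a large number of degrees of freedom at the contact set, which determine the prior scale. Estimating the scale from the distant sensors alone removes the defect.

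*Keywords:* Variational method; Hierarchical Bayesian inference; Cauchy problem; Uncertainty quantification; Degrees of freedom

## 1. Introduction

This paper is concerned with uncertainty estimates for the Cauchy problem of steady-state heat conduction. The task is to recover the temperature on an inaccessible part of the boundary from measurements on the accessible part. The problem is severely ill-posed [4–6], so the reconstruction depends strongly on the regularization, and reliable error bars are important.

Hierarchical Bayesian models provide error bars while letting the data determine the scale of the prior [2,3]. Jin and Zou [1] approximated the resulting posterior probability density function (PPDF) by a separable distribution, called `Approx I`, and found numerically that its mean and covariance are close to those of the PPDF. This agreement does not tell whether the error bars cover the exact solution. Their experiments also have a particular geometry: the sensors run along the sides of a square right up to the inaccessible side. We ask whether this matters. One would expect that sensors so close to the unknown can only help.

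Coverage has been studied mainly in models where the prior and the forward operator are diagonal in a common basis. Priors with deterministic scale were treated in [7,8], and data-driven hyper-parameters in [9–12]. It is known from these works that adaptive credible sets can fail, either for solutions with irregularly decaying coefficients [10] or under very smooth priors [12]. With lateral sensors the Cauchy problem is not diagonal, and its resolution is very different near the edge of the inaccessible face and in the middle. To the best of our knowledge, the effect of this on coverage has not been examined.

We work in the unit cube, with continuous data, a known noise level $\sigma\to0$, a fixed hyper-prior, and a fixed exact solution of finite prior norm. The main result is Theorem 4.3.

- With sensors separated from the inaccessible face, the $L^2$ error is asymptotically no larger than the posterior radius.
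- With touching sensors and $d=2$, the smoothness threshold for this property moves from $s$ to $s+\frac12$.
- With touching sensors and $d\ge3$, the ratio of error to radius can stay bounded only for real analytic solutions. For a nonzero solution that vanishes on an open set, it grows like a power of $1/\sigma$.

Thus adding an arbitrarily small patch of sensors can destroy coverage. For the solution and sensors of Example 2 in [1], with the $H^1$ prior, the error at the kink is of order $\sqrt{\log(1/\sigma)}$ posterior standard deviations.

The mechanism is a count of degrees of freedom. With touching sensors, the singular values of the forward operator decay only polynomially for $d\ge3$. The additional degrees of freedom drive up the estimated prior precision and shrink all error bars, but they do not improve the order of the resolution in the interior. For $d=2$ the corresponding root-exponential decay is in substance that of Widom's Hankel matrices [13]. Locating a hyper-parameter through the sign of its score is an idea from [9,10], and the link between analytic smoothing and instability is developed in [6].

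The paper is organized as follows. Section 2 describes the model. Section 3 estimates the resolution and the degrees of freedom, and Section 4 contains the main result. Section 5 treats the example of [1] and a remedy, and Section 6 concludes. Two longer proofs are given in Appendix A.

## 2. Bayesian inference approach

### 2.1. Cauchy problem

Let $d\ge2$, $G=(0,1)^{d-1}$ and $\Omega=G\times(0,1)$, with points $(x,y)$. The inaccessible boundary is $\Gamma_i=\bar G\times\{1\}$, and $\Gamma_c=\partial\Omega\setminus\Gamma_i$. After subtracting the contribution of the known source and flux, the temperature $u_\theta$ is harmonic, equals the unknown $\theta$ on $\Gamma_i$, and has zero normal derivative on $\Gamma_c$.

Let $\phi_k$, $k\in\mathbb N_0^{d-1}$, be the orthonormal cosine basis of $L^2(G)$, and put $\mu_k=\pi|k|$. Then

$$u_\theta(x,y)=\sum_k\theta_k\phi_k(x)h_{\mu_k}(y),\qquad h_\mu(y)=\frac{\cosh\mu y}{\cosh\mu}.\tag{1}$$

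For $\mu\ge0$ and $0\le y\le1$ we have $e^{-\mu(1-y)}\le h_\mu(y)\le\min(1,2e^{-\mu(1-y)})$.

Let $X^r$ be the Hilbert space with norm $\|\theta\|_r^2=\sum_k(1+\mu_k^2)^r\theta_k^2$, so that $X^0=L^2(G)$. Let $P_N$ be the projection onto the modes with $\mu_k\le N$. We fix $s>(d-1)/2$. Then $\sum_k|\theta_k|\le C\|\theta\|_s$, the point evaluations $\delta_x$ are bounded on $X^s$, and the embedding $\iota:X^s\to X^0$ is Hilbert–Schmidt.

The sensors occupy a nonempty relatively open set $\Gamma_o\subset\Gamma_c$. The forward operator $K:X^s\to L^2(\Gamma_o)$, $K\theta=u_\theta|_{\Gamma_o}$, is also Hilbert–Schmidt. We distinguish two configurations.

- $\Gamma_o$ is *separated* if $\operatorname{dist}(\Gamma_o,\Gamma_i)>0$.
- $\Gamma_o$ is *touching* if, up to a symmetry of $G$, it contains $\{0\}\times U\times(1-\delta,1)$ for some $\delta\in(0,1)$ and some open cube $U\subset(0,1)^{d-2}$. The factor $U$ is absent for $d=2$.

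All the sensor sets in [1] are touching.

### 2.2. Hierarchical model and variational approximation

The data are
$$g=K\theta^\dagger+\sigma\xi,\qquad\theta^\dagger\in X^s,$$
where $\xi$ is white noise on $L^2(\Gamma_o)$. The level $\sigma$ is known, as in Theorem 3.2 of [1]. We use the same $\xi$ for all $\sigma$, so that almost sure limits make sense.

Given $\lambda$, the prior makes the $\theta_k$ independent centered Gaussians with variances $\lambda^{-1}(1+\mu_k^2)^{-s}$. The hyper-prior for $\lambda$ is the Gamma distribution with fixed shape $\alpha_0>0$ and rate $\beta_0>0$.

Put $\eta=\lambda\sigma^2$ and $A=K^*K$, with the adjoint taken in $X^s$, and define
$$F_\eta=A(A+\eta)^{-1},\qquad R_\eta=I-F_\eta,\qquad D(\eta)=\operatorname{tr}F_\eta,\qquad D_2(\eta)=\operatorname{tr}F_\eta^2 .$$
The number $D(\eta)$ counts the degrees of freedom. Given $\lambda$, the posterior is Gaussian with mean $\theta_\eta=(A+\eta)^{-1}K^*g$ and covariance $\lambda^{-1}R_\eta$ relative to the $X^s$ inner product.

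`Approx I` returns this Gaussian at a value $\lambda^*$ determined by Eq. (20) of [1]. For $m$ unknowns, $\eta$ times the trace in that equation is $m-D(\eta)$, and its constant $2\alpha_0''$ is $m+2\alpha_0$. Hence $m$ cancels, leaving

$$\lambda\left(\|\theta_\eta\|_s^2+2\beta_0\right)=2\alpha_0+D(\eta),\qquad\eta=\lambda\sigma^2.\tag{2}$$

This is MacKay's evidence equation [14] with a hyper-prior. It makes sense without a mesh, and we take it as the definition of `Approx I` in the continuum. We write $\eta^*=\lambda^*\sigma^2$ and $\theta^*=\theta_{\eta^*}$.

For $J=\iota$ or $J=\delta_x$, the posterior root mean square deviation of $J\theta$ given $\lambda$ is
$$\rho_J(\lambda)=\lambda^{-1/2}\|JR_\eta^{1/2}\|_{\rm HS}.$$
Since $\lambda^{-1}R_\eta=\sigma^2(A+\eta)^{-1}$, we have

$$e^{-|w|}\le\rho_J(e^w\lambda)^2/\rho_J(\lambda)^2\le e^{|w|}\qquad(w\in\mathbb R).\tag{3}$$

We write $\rho=\rho_\iota$ and call $\rho^*=\rho(\lambda^*)$ the posterior radius. The quantity of interest is the ratio of the actual error to the reported one,
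$$\chi=\|\theta^*-\theta^\dagger\|_0/\rho^*.$$

Throughout, $T=\log(1/\eta)$ and $t=\log(1/\sigma)$. The positive constants $c,C$ may change from line to line and do not depend on $\eta$ or $\sigma$. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 3. Resolution and degrees of freedom

### 3.1. Resolution

In this part $\Gamma_o$ is arbitrary and $\eta$ is sufficiently small. We show that in every configuration the interior of $\Gamma_i$ is resolved up to frequencies of order $T$ and no further. Introduce the energy norm
$$[\theta]_\eta^2=\|\theta\|_s^2+\eta^{-1}\|K\theta\|^2=\langle R_\eta^{-1}\theta,\theta\rangle_s .$$
The operator norm of $JR_\eta^{1/2}$ equals $\sup_\theta\|J\theta\|/[\theta]_\eta$.

**Lemma 3.1.** *There is $\kappa\in(0,1)$ such that, for all $\theta\in X^s$ and $N\ge0$,*

$$\|P_N\theta\|_s\le Ce^{2N}\|K\theta\|^\kappa\|\theta\|_s^{1-\kappa}.\tag{4}$$

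*In particular $K$ is injective. Moreover,*

$$\|P_{cT}\theta\|_s\le C\eta^c[\theta]_\eta,\qquad\|\theta\|_0\le CT^{-s}[\theta]_\eta,\tag{5}$$

$$[R_\eta\theta]_\eta\le\|(I-P_{cT})\theta\|_s+C\eta^c\|\theta\|_s.\tag{6}$$

**Proof.** The series (1) defines a harmonic function in the slab $\mathbb R^{d-1}\times(-1,1)$, bounded by $M=C\|\theta\|_s$. Let $\Sigma$ be a flat disc whose closure lies in $\Gamma_o$, inside one face. We use interior Hölder stability in the following form [4, Theorems 1.7 and 5.1]. For each compact subset $Q$ of the slab there is $\kappa'\in(0,1)$ such that
$$\sup_Q|u|\le C\|u\|_{H^1(\Sigma)}^{\kappa'}M^{1-\kappa'}$$
for every harmonic $u$ with $|u|\le M$ in the slab and $\partial_nu=0$ on $\Sigma$.

Interpolation and interior derivative estimates give $\|u_\theta\|_{H^1(\Sigma)}\le C\|K\theta\|^{1/2}M^{1/2}$. Take $Q=\bar G\times\{0\}$ and $\kappa=\kappa'/2$. By (1),
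$$\|P_N\theta\|_s\le(1+N^2)^{s/2}\cosh N\,\|u_\theta(\cdot,0)\|_{L^2(G)},$$
and (4) follows.

Since $\|K\theta\|\le\eta^{1/2}[\theta]_\eta$, the choice $N=\kappa T/8$ gives the first estimate in (5). The second follows from $\|(I-P_N)\theta\|_0\le N^{-s}\|\theta\|_s$. Finally, $e=R_\eta\theta$ satisfies
$$[e]_\eta^2=\langle\theta,e\rangle_s=\langle\theta,P_{cT}e\rangle_s+\langle(I-P_{cT})\theta,e\rangle_s,$$
and (5) gives (6). □

For a closed cube $B\subset G$, let $\Pi_n:X^s\to L^2(B)$ be restriction to $B$, followed by the orthogonal projection onto the complement of the polynomials of degree at most $n$. Thus $E_n(\theta;B)=\|\Pi_n\theta\|$ is the error of best polynomial approximation on $B$.

**Lemma 3.2.** *Every $x_0\in G$ is the center of a closed cube $B\subset G$ such that $\|\Pi_nK^*\|_{\rm HS}\le C2^{-n}$ for all $n\ge0$.*

**Proof.** The operator $K^*$ has the kernel
$$\mathcal K(x;\bar x,y)=\sum_k(1+\mu_k^2)^{-s}h_{\mu_k}(y)\phi_k(x)\phi_k(\bar x),\qquad(\bar x,y)\in\Gamma_o .$$
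Let $r=\frac14\operatorname{dist}(x_0,\partial G)$. We claim that $\mathcal K$ extends holomorphically in $x$ to the complex ball of radius $r$ about $x_0$, with a bound independent of $(\bar x,y)$.

On the bottom face $y=0$, this follows from $h_\mu(0)\le2e^{-\mu}$ and $|\phi_k(x+iv)|\le Ce^{\mu_k|v|}$.

On the lateral faces, $\bar x\in\partial G$. Let $S$ be the sum of two independent variables: a Gamma variable with shape $s$ and rate $1$, and the exit time from $(-1,1)$ of the Brownian motion with generator $\partial_y^2$ started at $y$. Then $\mathbb Ee^{-\mu^2S}=(1+\mu^2)^{-s}h_\mu(y)$. Hence $\mathcal K=\mathbb E\,p_S(x,\bar x)$, where $p_\tau$ is the Neumann heat kernel of $G$. By the method of images,
$$p_\tau(x,\bar x)=(4\pi\tau)^{-(d-1)/2}\sum_ze^{-(x-z)\cdot(x-z)/4\tau},$$
where $z$ runs, with multiplicity, over the reflections of $\bar x$. All of these lie outside $G$. For $x+iv$ in the complex ball we therefore have $|x-z|\ge3r$ and
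$$\operatorname{Re}\,(x+iv-z)\cdot(x+iv-z)=|x-z|^2-|v|^2\ge\tfrac34|x-z|^2 .$$
So $p_\tau$ is bounded on the ball uniformly in $\tau>0$ and $\bar x$: for $\tau\le1$ because $|x-z|\ge3r$, and for $\tau\ge1$ by comparison with an integral. This proves the claim.

Choose $B$ inside the ball of radius $r/2$. By Cauchy's estimates on complex lines through $x_0$, the Taylor polynomial of $\mathcal K$ of degree $n$ has error at most $C2^{-n}$ on $B$, uniformly in $(\bar x,y)$. Integration over $B\times\Gamma_o$ completes the proof. □

From now on $B$ denotes such a cube. Since $F_\eta=\eta^{-1}K^*KR_\eta$, the lemma gives

$$\|\Pi_nF_\eta\|\le C\eta\qquad\text{for }n\ge3T.\tag{7}$$

We also need an elementary fact about cosines.

(∗) *Let $U\subset(0,1)^p$ be a cube and $N\ge1$. The span of the cosines on $(0,1)^p$ with $\mu_k\le N$ contains a subspace of dimension at least $cN^p$ on which $\|\psi\|_{L^2(U)}\ge c\|\psi\|_0$.*

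Indeed, the Gram matrix of these cosines on $U$ has eigenvalues in $[0,1]$. Its diagonal entries are at least some $2c_0>0$, because the integral of $2\cos^2\pi jx$ over an interval is positive and tends to the length of the interval as $j\to\infty$. So at least a fraction $c_0$ of the eigenvalues are at least $c_0$.

**Lemma 3.3.** *We have*
$$\|\iota R_\eta^{1/2}\|\asymp T^{-s},\qquad\|\iota R_\eta^{1/2}\|_{\rm HS}^2\asymp T^{d-1-2s},\qquad\sup_x\|\delta_xR_\eta^{1/2}\|^2\le CT^{d-1-2s}.$$

**Proof.** The first upper bound is (5). Splitting $\theta$ at frequency $cT$ and using (5) and the Cauchy–Schwarz inequality gives $|\theta(x)|^2\le CT^{d-1-2s}[\theta]_\eta^2$. This is the third bound, and its integral over $G$ is the second upper bound.

For the lower bounds, write $\varsigma_j$ for singular values and $\iota_B:X^s\to L^2(B)$ for restriction. By (∗), $\varsigma_j(\iota_B)\ge cj^{-s/(d-1)}$. By (7), $\iota_BF_\eta$ is within $C\eta$ of an operator of rank at most $\nu$, where $\nu\asymp T^{d-1}$. Hence for $j\le\nu$,
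$$\varsigma_j(\iota R_\eta^{1/2})\ge\varsigma_j(\iota_B-\iota_BF_\eta)\ge\varsigma_{2\nu}(\iota_B)-C\eta\ge cT^{-s}.$$
Both lower bounds follow. □

### 3.2. Degrees of freedom

In contrast with the resolution, the number of degrees of freedom depends strongly on the configuration. Let $\gamma_1\ge\gamma_2\ge\dots>0$ be the singular values of $K$, and let $\mathcal N(\eta)=\#\{j:\gamma_j^2\ge\eta\}$. The next result is proved in Appendix A.1.

**Theorem 3.4.** *As $\eta\to0$,*
$$\mathcal N(\eta)\asymp D(\eta)\asymp D_2(\eta)\asymp\begin{cases}T^{d-1},&\Gamma_o\text{ separated},\\ T^2,&\Gamma_o\text{ touching},\ d=2,\\ \eta^{-(d-2)/(2s)},&\Gamma_o\text{ touching},\ d\ge3.\end{cases}$$

In the last case $\gamma_j\asymp j^{-s/(d-2)}$, as for a mildly ill-posed problem. Yet the first estimate of Lemma 3.3 shows that the stability is still only logarithmic.

## 4. Properties of the variational approximation

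### 4.1. Regularization parameter

Assume that $\Gamma_o$ is separated or touching. Put
$$a=\frac{d-2}{2s+d-2}<\frac12,\qquad b=\|\theta^\dagger\|_s^2+2\beta_0 .$$
Since $D_2$ is decreasing, the equation $b\bar\lambda=D_2(\bar\lambda\sigma^2)$ has a unique solution $\bar\lambda$, which is deterministic. With $\bar\eta=\bar\lambda\sigma^2$ it reads $b\bar\eta/D_2(\bar\eta)=\sigma^2$. Hence $\bar\eta\to0$, and Theorem 3.4 gives $\log(1/\bar\eta)\asymp t$. Theorem 3.4 and Lemma 3.3 then give the orders in Table 1.

**Table 1.** Orders of the prior precision and the posterior radius as $\sigma\to0$.

| Sensors | $\bar\lambda$ | $\rho(\bar\lambda)$ |
|---|---|---|
| separated | $t^{d-1}$ | $t^{-s}$ |
| touching, $d=2$ | $t^2$ | $t^{-s-1/2}$ |
| touching, $d\ge3$ | $\sigma^{-2a}$ | $\sigma^at^{(d-1)/2-s}$ |

Let $\theta_{\rm pm}$ be the mean of the exact hierarchical posterior, and let $\rho_{\rm pm}^2=\mathbb E[\|\theta-\theta_{\rm pm}\|_0^2\mid g]$. The following theorem is proved in Appendix A.2.

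**Theorem 4.1.** *Let $\Gamma_o$ be separated or touching, and let $\theta^\dagger\in X^s$. Almost surely, (2) has exactly one solution $\lambda^*$ for all sufficiently small $\sigma$, and as $\sigma\to0$,*
$$\lambda^*/\bar\lambda\to1,\qquad\|\theta^*\|_s=O(1),\qquad\|\theta_{\rm pm}-\theta^*\|_0=o(\rho^*),\qquad\rho_{\rm pm}/\rho^*\to1 .$$

So `Approx I` asymptotically reproduces the mean and radius of the PPDF, in line with the experiments of [1]. The failures found below belong to the hierarchical model itself.

### 4.2. Calibration

By Lemma 3.3, the largest eigenvalue of the $L^2$ covariance of `Approx I` is $O(t^{1-d})$ times its trace. By Chebyshev's inequality, its credible ball of any fixed level therefore has radius $(1+o(1))\rho^*$. Thus $\chi\le1+o_P(1)$ means that the ball, enlarged by any fixed factor greater than one, contains $\theta^\dagger$ with probability tending to one. If $\chi\to\infty$, this probability tends to zero for every fixed factor.

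We first bound the error from above. It splits as
$$\theta_\eta-\theta^\dagger=\zeta_\eta-R_\eta\theta^\dagger,\qquad\zeta_\eta=\sigma(A+\eta)^{-1}K^*\xi .$$

**Lemma 4.2.** *Let $\Gamma_o$ be arbitrary. Let $\lambda_\sigma$ be deterministic with $\lambda_\sigma\sigma^2\to0$, and let $\lambda$ be random with $\lambda/\lambda_\sigma\to1$ in probability. Then, with $\eta=\lambda\sigma^2$, we have $\zeta_\eta(x)=O_P(\rho_{\delta_x}(\lambda))$ for each $x\in G$, and*

$$\frac{\|\theta_\eta-\theta^\dagger\|_0}{\rho(\lambda)}\le1+o_P(1)+C\lambda^{1/2}T^{-(d-1)/2}[R_\eta\theta^\dagger]_\eta .\tag{8}$$

**Proof.** For deterministic $\lambda$, the Gaussian vectors $\zeta_\eta$ and $\eta\partial_\eta\zeta_\eta=-R_\eta\zeta_\eta$ have covariances $\lambda^{-1}F_\eta R_\eta$ and $\lambda^{-1}F_\eta R_\eta^3$. Both are at most $\lambda^{-1}R_\eta$.

Put $\eta_\sigma=\lambda_\sigma\sigma^2$. It follows that $\mathbb E\|J\zeta_{\eta_\sigma}\|^2\le\rho_J(\lambda_\sigma)^2$. For $J=\iota$, the variance of $\|\zeta_{\eta_\sigma}\|_0^2$ is at most twice the product of the norm and the trace of its $L^2$ covariance, which is $o(\rho(\lambda_\sigma)^4)$ by Lemma 3.3. Hence $\|\zeta_{\eta_\sigma}\|_0\le(1+o_P(1))\rho(\lambda_\sigma)$.

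Integrating the derivative in $\log\eta$ and using (3) gives, for every $\varepsilon>0$,
$$\mathbb E\sup_{|\log(\eta/\eta_\sigma)|\le\varepsilon}\|J(\zeta_\eta-\zeta_{\eta_\sigma})\|\le2\varepsilon e^{\varepsilon/2}\rho_J(\lambda_\sigma).$$
So both noise bounds carry over to the random $\lambda$. Finally, $\|R_\eta\theta^\dagger\|_0\le CT^{-s}[R_\eta\theta^\dagger]_\eta$ by (5), and Lemma 3.3 gives (8). □

**Theorem 4.3.** *Let $\theta^\dagger\in X^s$ be fixed, and let $\sigma\to0$.*

1. *Let $\Gamma_o$ be separated. Then $\chi\le1+o_P(1)$.*
2. *Let $\Gamma_o$ be touching and $d=2$.*
   - *If $\theta^\dagger\in X^{s+1/2}$, then $\chi\le1+o_P(1)$.*
   - *If $\theta^\dagger\notin H^r_{\rm loc}(G)$ for some $r<s+\frac12$, then $\chi\to\infty$ almost surely along a deterministic sequence of noise levels.*
3. *Let $\Gamma_o$ be touching and $d\ge3$.*
   - *If $\theta^\dagger$ is not real analytic in $G$, then $\chi\to\infty$ almost surely along a deterministic sequence of noise levels.*
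   - *If $\theta^\dagger\not\equiv0$ vanishes on a nonempty open subset of $G$, then $\chi\ge\sigma^{-a+o(1)}$ almost surely.*
   - *If $\Gamma_o\supset G\times\{0\}$ and $|\theta_k^\dagger|\le Ce^{-2\mu_k}$, then $\chi\le1+o_P(1)$.*

*The same statements hold with $\|\theta_{\rm pm}-\theta^\dagger\|_0/\rho_{\rm pm}$ in place of $\chi$.*

**Proof.** The last sentence follows from the rest and Theorem 4.1.

*Upper bounds.* We apply (8) with $\lambda=\lambda^*$, and put $e=R_{\eta^*}\theta^\dagger$.

In case 1, the factor $\lambda^{1/2}T^{-(d-1)/2}$ is bounded by Table 1, and $[e]_{\eta^*}\to0$ by (6). In case 2 the factor is of order $t^{1/2}$, and (6) gives $[e]_{\eta^*}=o(t^{-1/2})$ for $\theta^\dagger\in X^{s+1/2}$.

For the last assertion of case 3, the Cauchy–Schwarz inequality gives
$$[e]_{\eta^*}^2=\langle e,\theta^\dagger\rangle_s\le C\Big(\sum_k\frac{e_k^2}{\cosh^2\mu_k}\Big)^{1/2}\le C\|Ke\|\le C\sqrt{\eta^*}\,[e]_{\eta^*}.$$
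So the last term of (8) is $O(\lambda^*\sigma)=O(\sigma^{1-2a})$, which tends to zero.

*A lower bound for the error.* Fix a cube $B$ from Lemma 3.2. That lemma gives $\mathbb E\sum_n2^n\|\Pi_nK^*\xi\|^2<\infty$, so $\|\Pi_nK^*\xi\|=O(2^{-n/2})$ almost surely. The normal equation reads
$$\eta^*\theta^*=K^*K(\theta^\dagger-\theta^*)+\sigma K^*\xi .$$
Since $\|\theta^*\|_s=O(1)$ and $\eta^*\ge\sigma^2$ for small $\sigma$, we obtain $\|\Pi_n\theta^*\|=O(\sigma^{-2}2^{-n/2})$. For $n=\lceil12t\rceil$ this is $O(\sigma^2)$. Hence, almost surely for small $\sigma$,

$$\|\theta^*-\theta^\dagger\|_0\ge E_{\lceil12t\rceil}(\theta^\dagger;B)-\sigma.\tag{9}$$

By (3) and Theorem 4.1, $\rho^*/\rho(\bar\lambda)\to1$. Consequently $\chi\to\infty$ almost surely along a subsequence of $\sigma=e^{-n/12}$, unless for every such $B$

$$E_n(\theta^\dagger;B)=O(n^{-s-1/2})\quad(d=2),\qquad E_n(\theta^\dagger;B)=O(e^{-an/12})\quad(d\ge3).\tag{10}$$

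It remains to apply Bernstein's inverse arguments [15]. Let $p_n$ be the best approximations on $B$.

*Case 2.* Assume (10). Then $p_{2^{l+1}}-p_{2^l}$ has $L^2(B)$ norm $O(2^{-l(s+1/2)})$. By Bernstein's inequality, its $H^r$ norm on an interior subinterval is $O(2^{l(r-s-1/2)})$. Summation over $l$ shows that $\theta^\dagger\in H^r_{\rm loc}(G)$ for every $r<s+\frac12$.

*Case 3.* For a box $Q$ and $\varepsilon\in(0,1]$, let $Q_\varepsilon$ be the complex neighborhood in which each coordinate may move by $\varepsilon$ times the corresponding side length. The Legendre polynomial of degree $j$ is bounded by $|z+\sqrt{z^2-1}|^j$, taking the branch of larger modulus. Expanding in products of Legendre polynomials therefore gives, for $p$ of degree at most $n$,

$$\sup_{Q_\varepsilon}|p|\le C|Q|^{-1/2}(1+n)^Ce^{C\sqrt\varepsilon\,n}\|p\|_{L^2(Q)},\tag{11}$$

with $C$ depending only on $d$. Under (10), the series $\sum_n(p_{n+1}-p_n)$ thus converges uniformly on $B_\varepsilon$ for small $\varepsilon$. So $\theta^\dagger$ is real analytic in $G$.

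Now let $\theta^\dagger\not\equiv0$ vanish on an open set. Center $B$ at a point of $G$ on the boundary of the interior of the zero set. Then $\theta^\dagger$ vanishes on a box $Q\subset B$, but not on all of $B$. We claim that $E_n(\theta^\dagger;B)=e^{-o(n)}$.

Otherwise $E_n(\theta^\dagger;B)\le e^{-cn}$ along a subsequence, and then $\|p_n\|_{L^2(Q)}\le e^{-cn}$. By (11), $p_n\to0$ on $Q_\varepsilon$ along this subsequence, where $\varepsilon$ depends only on $c$ and $d$. Hence $\theta^\dagger$ vanishes on the larger box $Q_\varepsilon\cap B$. Finitely many repetitions with the same $\varepsilon$ give $\theta^\dagger=0$ on $B$, a contradiction.

The claim, (9) and $\rho^*=O(\sigma^a)$ give $\chi\ge\sigma^{-a+o(1)}$. □

For instance, let $d=3$ and $s=2$, and let $\theta^\dagger$ be a smooth hot spot with compact support in $G$. With sensors on the bottom face only, the error is asymptotically within the posterior radius. After adding any touching patch, the error exceeds the radius by a factor of at least $\sigma^{-1/5+o(1)}$.

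## 5. An example and a remedy

### 5.1. Nonsmooth solution

Let $d=2$ and $s=1$, so that $\|\cdot\|_1$ is the usual $H^1(0,1)$ norm. For $0<p\le1$, the orthonormal Legendre coefficients of $|x|^p$ of even degree $n$ are of exact order $n^{-p-1}$. Hence $E_n(|x-\frac12|^p;B)\asymp n^{-p-1/2}$ when $B$ is centered at $\frac12$.

For the cusp $\theta^\dagger=|x-\frac12|^p$ with $\frac12<p<1$ and touching sensors, (9) and Table 1 therefore give $\chi\ge ct^{1-p}$. The hat function of Example 2 in [1] corresponds to $p=1$ and lies exactly at the threshold. Its pointwise error bar at the kink nevertheless fails.

**Theorem 5.1.** *Let $d=2$, $s=1$ and $\theta^\dagger(x)=1-|2x-1|$, and put*
$$Z=\frac{\theta^\dagger(\frac12)-\theta^*(\frac12)}{\rho_{\delta_{1/2}}(\lambda^*)} .$$
*If $\Gamma_o$ is separated, then $Z=O_P(1)$. If $\Gamma_o=\{0,1\}\times(0,1)$, as in [1], then $c\sqrt t\le Z\le C\sqrt t$ with probability tending to one.*

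**Proof.** Write $\eta=\eta^*$, $e=R_\eta\theta^\dagger$ and $\varrho=\rho_{\delta_{1/2}}(\lambda^*)$. By Lemma 4.2, $Z=e(\frac12)/\varrho+O_P(1)$.

Since $\theta_k^\dagger=O(k^{-2})$, (6) gives $[e]_\eta\le Ct^{-1/2}$. Therefore
$$|e(\tfrac12)|/\varrho\le\sqrt{\lambda^*}\,[e]_\eta\le C\sqrt{\lambda^*/t},$$
and Table 1 gives both upper bounds.

For the lower bound, take $B$ centered at $\frac12$ and $n=\lceil3T\rceil$. By (7), $\|e\|_0\ge E_n(\theta^\dagger;B)-C\eta\ge ct^{-3/2}$. Hence $[e]_\eta\ge ct^{-1/2}$ by (5). As $(\theta^\dagger)'=\pm2$,

$$[e]_\eta^2=\langle e,\theta^\dagger\rangle_1=4e(\tfrac12)-2e(0)-2e(1)+\int_0^1e\,\theta^\dagger dx.\tag{12}$$

The integral is $O(t^{-3/2})$ by (5). For the endpoint values, $1-h_\mu(1-z)\le\min(1,\mu z)$ and the Cauchy–Schwarz inequality give
$$|u_e(0,1-z)-e(0)|\le C\sqrt z\,\|e\|_1 .$$
Averaging over $0<z<\sqrt\eta$ yields
$$|e(0)|\le\eta^{-1/4}\|Ke\|+C\eta^{1/4}\|e\|_1\le C\eta^{1/4}[e]_\eta,$$
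and likewise for $e(1)$. So (12) implies $e(\frac12)\ge c/t$. Lemma 3.3 and Table 1 give $\varrho\le Ct^{-3/2}$, and the lower bound follows. □

### 5.2. Estimating the scale from separated sensors

The touching sensors need not be discarded. It is enough to leave them out of equation (2).

**Theorem 5.2.** *Let $\Gamma_o$ be arbitrary, and let $\Gamma_o'\subset\Gamma_o$ be nonempty, open and separated. Let $\hat\lambda$ solve (2) for the data on $\Gamma_o'$. Form $\theta_{\hat\eta}$ and $\rho(\hat\lambda)$, with $\hat\eta=\hat\lambda\sigma^2$, from all the data on $\Gamma_o$. Then, for every $\theta^\dagger\in X^s$,*
$$\rho(\hat\lambda)\asymp t^{-s}\quad\text{almost surely},\qquad\|\theta_{\hat\eta}-\theta^\dagger\|_0\le(1+o_P(1))\,\rho(\hat\lambda).$$

**Proof.** By Theorem 4.1 for $\Gamma_o'$, $\hat\lambda$ is almost surely equivalent to a deterministic quantity of order $t^{d-1}$. Now apply Lemma 3.3, (8) and (6) for $\Gamma_o$. □

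The order $t^{-s}$ is that of the unavoidable worst-case error. Indeed, Lemma 3.3 with $\eta=\sigma^2$ provides a $\theta$ with $\|\theta\|_s\le1$, $\|K\theta\|\le\sigma$ and $\|\theta\|_0\ge ct^{-s}$. The data cannot distinguish this $\theta$ from $0$ with error probability tending to zero.

## 6. Concluding remarks

We have shown that, for the Cauchy problem in a cube, the reliability of hierarchical error bars depends on whether the sensors touch the inaccessible face. Contact increases the degrees of freedom, and hence the estimated prior precision, without improving the order of the interior resolution. The cost is half a derivative in two dimensions, while in higher dimensions only real analytic solutions can keep their coverage. The variational approximation inherits this behavior from the exact posterior.

Several questions remain. Firstly, the results are asymptotic and concern the continuum model with known noise level. On a fixed mesh the number of degrees of freedom is bounded, so the effect saturates. In two dimensions it is only logarithmic and may be hard to see at the noise levels used in [1]. Secondly, our proofs use the geometry of the cube, and curved domains and variable conductivities are not covered. Finally, it would be useful to know whether a hyper-prior with a spatially varying scale can achieve the effect of Theorem 5.2 automatically.

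## Appendix A. Proofs of Theorems 3.4 and 4.1

### A.1. Proof of Theorem 3.4

Let $\Psi(\eta)$ denote the right-hand side in the theorem. We have
$$\tfrac14\mathcal N(\eta)\le D_2(\eta)\le D(\eta)=\int_0^\infty\frac{\mathcal N(\eta w)}{(1+w)^2}\,dw .$$
Since $d-2<2s$, there is $p<1$ with $\Psi(\eta w)\le Cw^{-p}\Psi(\eta)$ for $w\le1$ and small $\eta$. Also $\mathcal N(\eta w)\le\mathcal N(\eta)$ for $w\ge1$. So it suffices to prove $\mathcal N\asymp\Psi$. Upper bounds come from approximations of finite rank, and lower bounds from subspaces on which $K$ is bounded below.

*Step 1: separated sensors.* If $y\le1-\delta$ on $\Gamma_o$, then $\|K(I-P_N)\|\le Ce^{-\delta N}$, and $P_N$ has rank $\asymp N^{d-1}$. On the range of $P_N$, (4) gives $\|K\theta\|\ge ce^{-2N/\kappa}\|\theta\|_s$. Hence $\mathcal N(\eta)\asymp T^{d-1}$.

*Step 2: upper bound for touching sensors.* It suffices to treat each face of $\Gamma_c$ separately. The bottom face is covered by Step 1. By symmetry, consider the face $x_1=0$, and write $k=(k_1,k')$ and $x=(x_1,x')$.

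Let $K_l$ be the forward operator for this face, restricted to the modes with $2^l\le|k|<2^{l+1}$. The map $\mu\mapsto h_\mu\in L^2(0,1)$ is holomorphic for $\operatorname{Re}\mu>0$, with norm at most $C(\operatorname{Re}\mu)^{-1/2}$ for $\operatorname{Re}\mu\ge1$. Expand it in the disc with center $\frac32\pi2^l$ and radius $\pi2^l$. The $\mu_k$ of the block lie in the concentric disc of half that radius. So the first $j\ge0$ Taylor terms approximate each $h_{\mu_k}$ with error at most $C2^{-l/2-j}$.

Substituting these terms into (1) gives an operator of rank at most $Cj2^{l(d-2)}$. The functions $\phi_{k'}$ are orthonormal, and each $k'$ occurs with at most $2^{l+1}$ values of $k_1$. By the Cauchy–Schwarz inequality, this operator is within $C2^{-j-ls}$ of $K_l$ in the norm from $X^s$.

Given $L\ge1$, take $j=\lceil(s+1)(L-l)\rceil$ for $l<L$ and $j=0$ for $l\ge L$, and keep the mode $k=0$. The total error is at most $C2^{-sL}$. The total rank is at most
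$$1+C\sum_{l<L}(L-l)2^{l(d-2)},$$
which is $O(L^2)$ for $d=2$ and $O(2^{L(d-2)})$ for $d\ge3$. This proves $\mathcal N\le C\Psi$.

*Step 3: lower bound for touching sensors, $d\ge3$.* Let $N\ge1/\delta$ be an integer. Let $\psi=\sum_{\mu_{k'}\le N}\psi_{k'}\phi_{k'}$ lie in the subspace given by (∗) for $U$. Define $\theta$ by $\theta_k=\psi_{k'}/a_{k'}$ for $1\le k_1\le N$ and $\mu_{k'}\le N$, and $\theta_k=0$ otherwise, where
$$a_{k'}=\sqrt2\sum_{k_1=1}^NN\int_{1-1/N}^1h_{\mu_k}(y)\,dy .$$
All these modes have $\mu_k\le4N$, so $a_{k'}\ge e^{-4}N$ and $\|\theta\|_s\le CN^{s-1/2}\|\psi\|_0$.

By construction, the average of $u_\theta(0,x',y)$ over $1-1/N<y<1$ is $\psi(x')$. Hence
$$\|K\theta\|\ge N^{-1/2}\|\psi\|_{L^2(U)}\ge cN^{-s}\|\theta\|_s$$
on a space of dimension at least $cN^{d-2}$. This proves $\mathcal N\ge c\Psi$.

*Step 4: lower bound for touching sensors, $d=2$.* For a large integer $M$, put $k_j=\lfloor e^{M+j/M}\rfloor$ and $\nu_j=\pi k_j$ for $1\le j\le M^2$. Then $e^M\le\nu_j\le\pi e^{2M}$ and $|\log(\nu_i/\nu_j)|\ge|i-j|/(2M)$.

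By the Cauchy determinant formula used in Müntz's theorem [15], the distance in $L^2(0,\infty)$ from $e^{-\nu_jz}$ to the span of the other exponentials is
$$\frac1{\sqrt{2\nu_j}}\prod_{i\ne j}\frac{|\nu_i-\nu_j|}{\nu_i+\nu_j}\ge\frac1{\sqrt{2\nu_j}}\prod_{i\ge1}\tanh^2\frac i{4M}\ge e^{-CM}.$$
The last step uses that $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. Hence $\|\sum_ja_je^{-\nu_jz}\|\ge e^{-CM}\max_j|a_j|$ for all real $a_j$.

The function equal to $h_{\nu_j}(1-z)$ on $(0,\delta)$ and to zero elsewhere differs from $e^{-\nu_jz}$ by at most $C\exp(-\delta e^M)$ in $L^2(0,\infty)$. This is negligible, so $\theta=\sum_ja_j\phi_{k_j}$ satisfies $\|K\theta\|\ge e^{-CM}\|\theta\|_s$ for large $M$. These $\theta$ form a space of dimension $M^2$, and thus $\mathcal N(\eta)\ge cT^2$. □

### A.2. Proof of Theorem 4.1

*Step 1: the marginal posterior.* Let $\vartheta_j$, $\xi_j$ and $g_j=\gamma_j\vartheta_j+\sigma\xi_j$ be the coordinates of $\theta^\dagger$, $\xi$ and $g$ in the singular bases of $K$. The $\xi_j$ are independent standard Gaussians. Put $f_j=\gamma_j^2/(\gamma_j^2+\eta)$.

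Under the model, given $\lambda$, the $g_j$ are independent centered Gaussians with variances $\sigma^2/(1-f_j)$. So the posterior log-density of $v=\log\lambda$ is, up to a constant,
$$\ell(v)=\alpha_0v-\beta_0\lambda+\frac12\sum_j\Big(\log(1-f_j)+f_j\frac{g_j^2}{\sigma^2}\Big).$$
Almost surely $\sum_j\gamma_j^2(1+g_j^2)<\infty$, so we may differentiate termwise. Put
$$z_j=\sqrt\lambda\,f_j\vartheta_j+\sqrt{f_j(1-f_j)}\,\xi_j,\qquad\text{so that}\qquad\sum_jz_j^2=\lambda\|\theta_\eta\|_s^2 .$$
Using $\partial_vf_j=-f_j(1-f_j)$, we find

$$2\ell'=2\alpha_0-2\beta_0\lambda+D-\sum_jz_j^2,\qquad2\ell''=-2\beta_0\lambda-\sum_jf_j(1-f_j)+\sum_j(1-2f_j)z_j^2.\tag{13}$$

In particular, (2) is the equation $\ell'=0$.

*Step 2: expansions.* By the strong law of large numbers, almost surely, for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\sum_{j\le n}(\xi_j^2-1)|\le\varepsilon n+C_\varepsilon$ for all $n$. The sequences $(f_j^p)_j$, $p=1,2,3$, are nonincreasing and bounded by one. Summation by parts gives
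$$\Big|\sum_jf_j^p(\xi_j^2-1)\Big|\le\varepsilon D+C_\varepsilon .$$
Since $D\to\infty$, these sums are $o(D)$ as $\eta\to0$.

Each $f_j$ tends to one, so $\sum_j(1-f_j)\vartheta_j^2\to0$. The cross terms in the two sums involving $z_j^2$ are therefore bounded by
$$2\sqrt\lambda\,\Big(\sum_j(1-f_j)\vartheta_j^2\Big)^{1/2}\Big(\sum_jf_j\xi_j^2\Big)^{1/2}=o(\sqrt{\lambda D}).$$
Substitution into (13) shows that, as $\eta\to0$ and uniformly in $\lambda$,

$$2\ell'=D_2-b\lambda+o(D+\lambda),\qquad2\ell''=-b\lambda-2\sum_jf_j^2(1-f_j)+o(D+\lambda).\tag{14}$$

*Step 3: the stationary point.* Recall that $D\le CD_2$ for small $\eta$, that both functions decrease, and that $D_2(\bar\eta)=b\bar\lambda\to\infty$. Fix $\varepsilon>0$ and a large constant $M$. For small $\sigma$ the following hold.

- If $\lambda\le e^{-\varepsilon}\bar\lambda$, then $D_2(\eta)\ge b\bar\lambda\ge e^\varepsilon b\lambda$, so (14) gives $\ell'\ge c_\varepsilon\bar\lambda$.
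- If $e^\varepsilon\bar\lambda\le\lambda\le M\bar\lambda$, then $D_2(\eta)\le b\bar\lambda$ and $D(\eta)\le C\bar\lambda$, so (14) gives $\ell'\le-c_\varepsilon\bar\lambda$.
- If $\lambda\ge M\bar\lambda$, then (13) gives $2\ell'\le2\alpha_0+C\bar\lambda-2\beta_0M\bar\lambda\le-\bar\lambda$.
- If $|\log(\lambda/\bar\lambda)|\le2$, then $D(\eta)\le e^2D(\bar\eta)\le C\bar\lambda$, so (14) gives $\ell''\le-c\bar\lambda$.

Hence $\ell'$ has exactly one zero $v^*=\log\lambda^*$, and $\lambda^*/\bar\lambda\to1$. Equation (2) then gives $\|\theta^*\|_s^2\le(2\alpha_0+D(\eta^*))/\lambda^*=O(1)$. The same four estimates show that

$$-\operatorname{sgn}(w)\,\ell'(v^*+w)\ge c\bar\lambda\min(1,|w|)\qquad(w\in\mathbb R).\tag{15}$$

*Step 4: the exact posterior.* In this step $\mathbb E$ denotes posterior expectation, and $W=\log(\lambda/\lambda^*)$. By (15), the density of $|W|$ divided by
$$\pi_0(w)=\exp\Big(-c\bar\lambda\int_0^w\min(1,w')\,dw'\Big)$$
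is nonincreasing on $(0,\infty)$. So the expectation of an increasing function of $|W|$ is at most its expectation under the normalized $\pi_0$. In particular,
$$\mathbb E\,(e^{|W|}-1)^2=O(1/\bar\lambda).$$
Together with (3), this gives $\mathbb E\rho(\lambda)^2=(1+o(1))(\rho^*)^2$.

Next, $\theta_\eta-\theta^*=(\eta^*-\eta)(A+\eta)^{-1}\theta^*$. By the spectral theorem this equals $R_{\eta^*}V\theta^*$ for an operator $V$ with $\|V\|\le e^{|W|}-1$. Lemma 3.3 now yields
$$\mathbb E\|\theta_\eta-\theta^*\|_0^2=O(t^{-2s}/\bar\lambda)=O(t^{1-d})\,(\rho^*)^2 .$$
Since $\theta_{\rm pm}=\mathbb E\theta_\eta$ and $\rho_{\rm pm}^2=\mathbb E\rho(\lambda)^2+\mathbb E\|\theta_\eta-\theta_{\rm pm}\|_0^2$, the last two assertions of the theorem follow. □
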